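\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bg}{\mathbf g}
\newcommand{\bw}{\mathbf w}
\newcommand{\err}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{WaveHoltz with Impedance Boundary Conditions:\\ Convergence and Sharp Iteration Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The WaveHoltz iteration, applied to displacement and velocity, is shown to converge in $H^1$ at every non-resonant frequency. This holds on bounded Lipschitz domains in any dimension, for wave speeds that are only bounded above and below, and for any mixture of Dirichlet, Neumann and dissipative impedance conditions. The worst-case number of iterations needed to halve the energy norm of the error is determined, up to absolute constants, by the norm of the Helmholtz solution operator at real frequencies near $\omega$. Under the nontrapping bound on that operator, $O(\omega\log(1/\tau))$ iterations give relative error $\tau$. The same count holds for sufficiently resolved conforming Galerkin discretizations with a fixed number of implicit time steps per period.
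\end{abstract}

\section{Introduction}
In most applications waves eventually leave the region where they are observed. A computation on a bounded domain accounts for this with an absorbing boundary condition, of which the impedance condition is the simplest. The loss of energy tends to make iterative solvers faster. It also makes them harder to analyze, since there is no longer an orthonormal basis of eigenfunctions.

This paper concerns the solution of the Helmholtz equation
\begin{equation}\label{eq:helm}
 \nabla\cdot(c^2(x)\nabla u)+\omega^2u=f(x)
\end{equation}
with such boundary conditions. Classical iterations perform poorly on \eqref{eq:helm} when $\omega$ is large, see Ernst and Gander \cite{EG}, and one way around this is to work with the wave equation. Examples are the controllability method of Bristeau, Glowinski and P\'eriaux \cite{BGP}, developed further by Grote and Tang \cite{GT}, and the time-domain preconditioner of Stolk \cite{Stolk}.

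The WaveHoltz iteration of Appel\"o, Garcia and Runborg \cite{AGR} belongs to this family. One step solves the wave equation over one period and filters the result in time. The main theorem of \cite{AGR} treats Dirichlet and Neumann problems, where the velocity can be dropped from the iteration. It gives convergence in $H^1$ at the rate $1-O(\delta^2)$, with $\delta$ the relative distance from $\omega$ to the nearest resonance. Impedance problems were left open, although they were the ones that converged fastest in the multidimensional experiments.

Three later papers address open problems of this kind. Garcia, Appel\"o and Runborg \cite{GAR} obtained the rate $1-(\pi^2/6-1/4)\delta^2+O(\delta^3)$ for the full iteration in the energy conserving case. They also proved convergence for interior damping, and for impedance conditions in one dimension. Runborg and Backman \cite{RB} treated constant wave speed on $\mathbb R^d$, where they bound the real part of the error by $O(n^{-1/2})$ in weighted norms. They note that no convergence theorem was available for the continuous impedance problem beyond one dimension.

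Closest to our work is the paper of Rotem, Runborg and Appel\"o \cite{RRA}, who proved convergence for stable semi-discretizations. Their rate is given by a parabolic distance from $\pm i\omega$ to the eigenvalues of the discrete operator. Their bound also contains the condition number of the eigenvector matrix, or an unspecified constant if the operator is not diagonalizable. These factors depend on the mesh and the frequency, and are not estimated. They conjectured that $O(\omega)$ iterations suffice for open problems without trapping.

Here we prove convergence for all these boundary conditions in any dimension, and find the order of the iteration count. Let $K(\lambda)$ be the $L^2$ norm of the Helmholtz solution operator at frequency $\lambda$, and set
\begin{equation}\label{eq:M}
 M=1+\sup_{|\lambda-\omega|\le\omega/2}\ \min\left(\lambda^2K(\lambda),\ \frac{\omega^2}{(\lambda-\omega)^2}\right).
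\end{equation}
Theorem~\ref{thm:main} shows, for non-resonant $\omega$ on a bounded Lipschitz domain, that the number $N(\tau)$ of iterations needed to reach relative error $\tau\le1/2$ in the energy norm for all $f$ satisfies
\[
 M/C\le N(\tau)\le CM\log(1/\tau).
\]
The constant $C$ is absolute. When energy is conserved and $\delta$ is small, $M$ is of size $\delta^{-2}$, as in \cite{AGR,GAR}. Under the nontrapping estimate $K(\lambda)=O(1/\lambda)$ we get $M=O(\omega)$. This is the count conjectured in \cite{RRA}, which we obtain for the continuous problem and for sufficiently resolved conforming Galerkin methods. The theorem also replaces the eigenvalues in the bound of \cite{RRA} by resolvent norms, and the condition number by the number $15$.

Section~2 contains the analysis of the continuous and discrete iterations, Section~3 applies it to specific geometries, and Section~4 is a summary. Four lemmas are proved in the appendices.

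Several ideas are borrowed. The parabola in \eqref{eq:gaps}, with its coefficient $\alpha$, comes from \cite{RRA}. Eigenfunction expansions are replaced by the dilation theorem of Sz.-Nagy \cite{SNF}. Lemma~\ref{lem:powers} is a discrete-time version of the quantitative Gearhart--Pr\"uss estimates of Helffer and Sj\"ostrand \cite{HS} and Wei \cite{Wei}, and uses their weighted Plancherel argument.

\section{WaveHoltz for Problems that May Lose Energy}
Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain, $f\in L^2(\Omega)$, and $c$ measurable with $0<c_{\min}\le c\le c_{\max}<\infty$. We impose
\begin{equation}\label{eq:bc}
 u=0\ \text{ on }\Gamma_D,\qquad i\omega\kappa u+c^2\,\vec n\cdot\nabla u=0\ \text{ on }\partial\Omega\setminus\Gamma_D,
\end{equation}
where $\Gamma_D\subset\partial\Omega$ is measurable, possibly empty, and $0\le\kappa\in L^\infty(\partial\Omega)$. The Neumann condition is the case $\kappa=0$.

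Let $V=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\}$ and let $H$ be its closure in $L^2(\Omega)$. Up to and including Theorem~\ref{thm:main} we use only that $V$ is a nonzero closed subspace of $H^1(\Omega)$ that is invariant under complex conjugation. Thus $V$ may also be a finite element space, in which case $f$ is replaced by its projection onto $H$. With $(\cdot,\cdot)$ and $\|\cdot\|$ the $L^2(\Omega)$ inner product and norm, put
\begin{gather*}
 a(u,v)=(c^2\nabla u,\nabla v),\qquad k(u,v)=\int_{\partial\Omega}\kappa u\bar v,\qquad \|v\|_\lambda^2=a(v,v)+\lambda^2\|v\|^2,\\
 q_\lambda(u,v)=a(u,v)+i\lambda k(u,v)-\lambda^2(u,v).
\end{gather*}
The Helmholtz problem at frequency $\lambda>0$ is to find $u\in V$ with
\begin{equation}\label{eq:weak}
 q_\lambda(u,\phi)=-(f,\phi)\qquad\text{for all }\phi\in V.
\end{equation}
We call $\lambda$ a resonance if there is a nonzero solution for $f=0$, and then set $K(\lambda)=\infty$. Otherwise, by the Fredholm alternative, $q_\lambda$ defines an isomorphism from $V$ to its antidual, and $K(\lambda)$ is the norm of $f\mapsto u$ on $L^2(\Omega)$. Unless stated otherwise, $u$ is the solution for $\lambda=\omega$.

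Given $\bx=(v,v')\in V\times H$, let $w$ solve the wave equation
\begin{equation}\label{eq:wave}
 (w_{tt},\phi)+k(w_t,\phi)+a(w,\phi)=-(f,\phi)e^{i\omega t},\quad \phi\in V,\qquad (w,w_t)|_{t=0}=\bx,
\end{equation}
and define
\[
 \Pi\bx=\frac2T\int_0^T\left(\cos(\omega t)-\frac14\right)(w,w_t)\,dt,\qquad T=\frac{2\pi}{\omega}.
\]
The WaveHoltz iteration of \cite{AGR}, in the form used for impedance conditions, is
\begin{equation}\label{eq:iter}
 \boxed{\ \bx^{n+1}=\Pi\bx^n,\qquad \bx^0=0.\ }
\end{equation}
We write $\bx^n=(v^n,v'^{\,n})$ and $\err^n=\bx^n-(u,i\omega u)$.

\subsection{Iteration for General Boundary Conditions}
We first write \eqref{eq:wave} as a first order system. Define $A(v,v')=(v',g)$ whenever $v'\in V$, $g\in H$ and $a(v,\phi)+k(v',\phi)=-(g,\phi)$ for all $\phi\in V$. This operator generates a strongly continuous semigroup on $V\times H$, and \eqref{eq:wave} is understood in that sense. The energy
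\[
 \|(v,v')\|_E^2=a(v,v)+\|v'\|^2
\]
vanishes only on the stationary states $(\text{constant},0)$, if $V$ contains constants. The quotient $X$ of $V\times H$ by these states is a Hilbert space with norm $\|\cdot\|_E$. There $\Re(A\bx,\bx)_E=-k(v',v')\le0$, and $I-A$ is onto by the Lax--Milgram lemma. By the Lumer--Phillips theorem, $B=A/\omega$ generates a contraction semigroup on $X$. All operator norms below are taken on $X$.

Since $w=ue^{i\omega t}$ solves \eqref{eq:wave}, the pair $(u,i\omega u)$ is a fixed point of $\Pi$. Hence
\[
 \err^{n+1}=\cS\err^n,\qquad \cS=\frac1\pi\int_0^{2\pi}\left(\cos t-\frac14\right)e^{tB}\,dt,\qquad \|\err^0\|_E=\|u\|_\omega .
\]
The associated filter transfer function is
\begin{equation}\label{eq:beta}
 \beta(z)=\frac1\pi\int_0^{2\pi}\left(\cos t-\frac14\right)e^{tz}\,dt=\frac{(3z^2-1)(e^{2\pi z}-1)}{4\pi z(z^2+1)}.
\end{equation}

We need other functions of $B$ as well. Let $\mathbb C_-$ be the compact set $\{\Re z\le0\}\cup\{\infty\}$, and let $\cF$ be the algebra of functions continuous on $\mathbb C_-$ and holomorphic in its interior. The dilation theorem \cite[Section~I.8]{SNF} states that there is a self-adjoint operator $D$ on a Hilbert space containing $X$ such that $e^{tB}=Pe^{itD}|_X$ for $t\ge0$, where $P$ is the orthogonal projection onto $X$. For $F\in\cF$ put $F(B)=PF(iD)|_X$. The spectral theorem gives von Neumann's inequality in the form
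\begin{equation}\label{eq:vN}
 \|F(B)\bx\|_E^2+\|G(B)\bx\|_E^2\le\sup_{y\in\mathbb R}\left(|F(iy)|^2+|G(iy)|^2\right)\|\bx\|_E^2,\qquad F,G\in\cF.
\end{equation}
If $F(z)=F(\infty)+\int_0^\infty g(t)e^{tz}dt$ with $g\in L^1$, then $F(B)=F(\infty)I+\int_0^\infty g(t)e^{tB}dt$, so $F\mapsto F(B)$ is multiplicative on such functions. They include the polynomials in $(1+z)/(1-z)$, which are dense in $\cF$. The map is therefore multiplicative on $\cF$. It sends $\beta$ to $\cS$, and $1/(z_0-z)$ to $(z_0-B)^{-1}$ when $\Re z_0>0$.

To cover time discretization with the same argument, we call $F\in\cF$ \emph{admissible}, with parameters $p,b>0$, if $F(\bar z)=\overline{F(z)}$, if $|F|<1$ on $\mathbb C_-\setminus\{\pm i\}$, and if $F$ extends holomorphically to neighborhoods of $\pm i$ with
\begin{equation}\label{eq:adm}
 F(i)=1,\qquad F'(i)=p,\qquad |F(i+i\eta)|=1-b\eta^2+O(|\eta|^3)\quad\text{for real }\eta\to0.
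\end{equation}
From now on $C$, and the constants in $O(\cdot)$, depend only on the filter $F$. For $F=\beta$ they are absolute. The next lemma is essentially contained in \cite{GAR,RRA}. A short proof is given in Appendix~\ref{app:filter}.

\begin{lemma}\label{lem:filter}
The function $\beta$ is admissible, with $p=\pi$ and $b=\pi^2/6-1/4\approx1.39$.
\end{lemma}

Next we quantify the distance to resonance. For $\Re z\ge0$ let
\[
 \sigma(z)=\inf\{\|(z-B)\bx\|_E:\ \bx\in\operatorname{dom}B,\ \|\bx\|_E=1\}.
\]
This function has Lipschitz constant one, and $\sigma(\bar z)=\sigma(z)$ because $B$ commutes with complex conjugation. For $s\ge0$, dissipativity gives $\|(s+iy-B)\bx\|_E^2\ge s^2\|\bx\|_E^2+\|(iy-B)\bx\|_E^2$, so that
\begin{equation}\label{eq:sigma}
 \max(s,\sigma(iy))\le\sigma(s+iy)\le s+\sigma(iy).
\end{equation}
We have $1/\sigma(z)=\|(z-B)^{-1}\|$ for $\Re z>0$. By continuity this also holds on the imaginary axis, with the value $\infty$ on the spectrum. We define two gaps,
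\begin{equation}\label{eq:gaps}
 \delta=\min(1,\sigma(i)),\qquad \eps=\min\Bigl(1,\min_{|\eta|\le1/2}\sigma(\gamma(\eta))\Bigr),\qquad \gamma(\eta)=i+i\eta+\alpha\eta^2,\quad \alpha=\frac bp.
\end{equation}
Since $\sigma(\gamma(\eta))\ge\alpha\eta^2$, we have $\eps>0$ exactly when $\delta>0$. If $\kappa=0$, then $B$ is skew-adjoint and $\sigma(i)$ is the relative gap used in \cite{AGR}. In general both gaps can be estimated from the Helmholtz problem. Comparisons like \eqref{eq:compare} are familiar from the theory of damped waves, and the version we need is proved in Appendix~\ref{app:compare}.

\begin{lemma}\label{lem:compare}
For all $\lambda>0$,
\begin{equation}\label{eq:compare}
 \lambda^2K(\lambda)\le\lambda\|(i\lambda-A)^{-1}\|\le2\lambda^2K(\lambda)+3.
\end{equation}
In particular $\delta>0$ if and only if $\omega$ is not a resonance, and then $1/C\le\eps M\le C$.
\end{lemma}

The filter has two peaks, at $i$ and $-i$. The following lemma, proved in Appendix~\ref{app:two}, shows that they interact only weakly, even when $B$ is far from normal.

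\begin{lemma}\label{lem:two}
Let $\Re z_\pm>0$, $|\Im(z_+-z_-)|\ge1$ and $|\nu_\pm|\le\nu$, and put $R_\pm=\nu_\pm(z_\pm-B)^{-1}$. Then
\[
 \Bigl|\,\|R_++R_-\|-\max(\|R_+\|,\|R_-\|)\,\Bigr|\le12\nu .
\]
\end{lemma}

We can now show that every step reduces the energy of the error.

\begin{lemma}\label{lem:contract}
If $F$ is admissible and $\delta>0$, then $\|F(B)\|\le1-b\delta^2/(1+C\delta)$.
\end{lemma}

\begin{proof}
We construct a function $G$ to use in \eqref{eq:vN}. By admissibility,
\[
 m(y)=\left(1-|F(iy)|^2\right)\frac{(1+y^2)^2}{(1-y^2)^2}
\]
is continuous on $\mathbb R$, has a positive infimum, and is real analytic near $\pm1$, with $m(\pm1)=2b$. Using a cutoff, choose a smooth $\tilde m$ with $0<\tilde m\le m$ that equals $m$ near $\pm1$ and equals $\inf m$ for large $|y|$. Then $\frac12\log\tilde m(y)=\ell_0+\int_{\mathbb R}\ell(t)e^{iyt}dt$ with $\ell_0$ real, $\ell$ a Schwartz function and $\ell(-t)=\overline{\ell(t)}$. The function $g(z)=\ell_0+2\int_0^\infty\ell(t)e^{tz}dt$ lies in $\cF$ and has $\Re g(iy)=\frac12\log\tilde m(y)$. By Schwarz reflection it extends holomorphically near $\pm i$. Put
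\[
 G(z)=e^{g(z)}\frac{z^2+1}{(1-z)^2}.
\]
Then $|F|^2+|G|^2\le1$ on the imaginary axis. The only zeros of $G$ in $\mathbb C_-$ are $\pm i$, and $|G'(\pm i)|=\sqrt{2b}$. Therefore
\[
 \frac1{G(z)}=\sum_\pm\frac1{G'(\pm i)(z\mp i)}+Q(z),\qquad Q\in\cF.
\]
For $s>0$ the function $G_s(z)=G(z-s)$ is invertible in $\cF$. Lemma~\ref{lem:two} with $z_\pm=s\pm i$, together with \eqref{eq:vN} and \eqref{eq:sigma}, gives $\|G_s(B)^{-1}\|\le1/(\sqrt{2b}\,\delta)+C$. Since $G_s\to G$ uniformly as $s\to0$,
\[
 \|G(B)\bx\|_E\ge\frac{\sqrt{2b}\,\delta}{1+C\delta}\|\bx\|_E .
\]
Now \eqref{eq:vN} yields $\|F(B)\|^2\le1-2b\delta^2/(1+C\delta)^2$. Taking square roots and using $\delta\le1$ proves the lemma.
\end{proof}

When energy leaves the domain, many steps together can achieve much more than this one-step bound suggests. Their effect is governed by the resolvent on the unit circle, which we compute next.

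\begin{lemma}\label{lem:circle}
Let $F$ be admissible, $\delta>0$ and $S=F(B)$, and define $\psi$ by
\begin{equation}\label{eq:psi}
 1/\psi=\max_{|\zeta|=1}\|(\zeta-S)^{-1}\|.
\end{equation}
Then $0<\psi\le1$, and
\[
 \|(I-S)^{-1}\|=\frac1{p\delta}+O(1),\qquad \psi=p\eps+O(\eps^{3/2}),\qquad \frac\eps C\le\psi\le C\eps .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:contract}, $\|S\|<1$, so $\psi>0$. The mean of $\zeta(\zeta-S)^{-1}$ over the circle is $I$, so $\psi\le1$.

Choose $r\le1/4$ such that $F$ is holomorphic and injective in a neighborhood of each of the discs $|z\mp i|\le r$. For a small $\theta_0>0$, depending only on $F$, and $|\theta|\le\theta_0$, the equation $F(z)=e^{i\theta}$ has one root $z_\pm(\theta)$ in each disc, and $|z_\pm\mp i|\le r/2$. For $\theta_0\le|\theta|\le\pi$, compactness gives $|e^{i\theta}-F|\ge1/C$ on $\mathbb C_-$, so $\|(e^{i\theta}-S)^{-1}\|\le C$ by \eqref{eq:vN}.

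Let $0<|\theta|\le\theta_0$. Then $F$ does not take the value $e^{i\theta}$ on $\mathbb C_-$, and so $\Re z_\pm>0$. Define $Q_\theta\in\cF$ by
\[
 \frac1{e^{i\theta}-F(z)}=\sum_\pm\frac1{F'(z_\pm)(z_\pm-z)}+Q_\theta(z).
\]
The three fractions are bounded uniformly in $\theta$ on the circles $|z\mp i|=r$ and on the part of $\mathbb C_-$ outside the discs. Inside the discs the poles cancel, so $Q_\theta$ is holomorphic there. The maximum principle shows that $|Q_\theta|\le C$ on $\mathbb C_-$. We evaluate the identity at $B$ and use \eqref{eq:vN} and Lemma~\ref{lem:two} to get
\begin{equation}\label{eq:key}
 \|(e^{i\theta}-S)^{-1}\|=\max_\pm\frac1{|F'(z_\pm)|\,\sigma(z_\pm)}+O(1).
\end{equation}
By continuity \eqref{eq:key} also holds for $\theta=0$, which is the first claim.

Since $z_-(\theta)=\overline{z_+(-\theta)}$, only $z_+$ is needed when we maximize \eqref{eq:key} over $\theta$. Write $z_+=i+i\eta+s$ with $\eta,s$ real. From $F'(i)=p$ we get $\eta=\theta/p+O(\theta^2)$ and $s=O(\eta^2)$. In particular $\eta$ runs through a subinterval of $[-1/2,1/2]$ that depends only on $F$ and has $0$ in its interior. By \eqref{eq:adm},
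\[
 0=\log|F(z_+)|=-b\eta^2+ps+O(|\eta|^3),
\]
so $z_+=\gamma(\eta)+O(|\eta|^3)$. Because $\sigma$ is Lipschitz and $\sigma(\gamma(\eta))\ge\alpha\eta^2$, it follows that $\sigma(z_+)=\sigma(\gamma(\eta))(1+O(|\eta|))$. After decreasing $\theta_0$ if necessary,
\[
 \frac1{|F'(z_+)|\,\sigma(z_+)}=\frac{1+O(|\eta|)}{p\,\sigma(\gamma(\eta))}=\frac1{p\,\sigma(\gamma(\eta))}+O(\eps^{-1/2}),
\]
where the last step uses $|\eta|\le(\sigma(\gamma(\eta))/\alpha)^{1/2}$ and $\sigma(\gamma(\eta))\ge\eps$. For the remaining $\eta\in[-1/2,1/2]$ we have $1/\sigma(\gamma(\eta))\le1/(\alpha\eta^2)\le C$. Taking maxima, and recalling that $\eps\le1$, we find
\[
 \frac1\psi=\frac1{p\eps}+O(\eps^{-1/2}).
\]
This gives $\psi\ge\eps/C$. It also gives $\psi\le C\eps$ for small $\eps$, and for the other $\eps$ that bound follows from $\psi\le1$. Multiplying by $p\eps\psi$ finally gives $\psi-p\eps=O(\eps^{3/2})$.
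\end{proof}

\begin{lemma}\label{lem:powers}
Let $\|S\|<1$ and let $\psi$ be given by \eqref{eq:psi}. Then $1-n\psi\le\|S^n\|\le15e^{-n\psi}$ for all $n\ge0$.
\end{lemma}

\begin{proof}
For $|\zeta|=1$, telescoping $\zeta^n-S^n$ gives
\begin{equation}\label{eq:telescope}
 \|S^n\bx\|_E\ge\|\bx\|_E-n\|(\zeta-S)\bx\|_E,
\end{equation}
which implies the lower bound.

For the upper bound let $\|\bx\|_E=1$. The sequence $E_j=\|S^j\bx\|_E^2$ is nonincreasing and summable. Given bounded real weights $\rho_j$, $j\ge0$, put $\by_j=\rho_jS^j\bx$, with $\rho_{-1}=0$ and $\by_{-1}=0$. Then $\by_j-S\by_{j-1}=(\rho_j-\rho_{j-1})S^j\bx$. Since $\|(I-\zeta S)\by\|_E\ge\psi\|\by\|_E$ for $|\zeta|=1$, Parseval's identity for $\sum_j\zeta^j\by_j$ gives
\begin{equation}\label{eq:parseval}
 0\le\sum_{j\ge0}\left((\rho_j-\rho_{j-1})^2-\psi^2\rho_j^2\right)E_j .
\end{equation}
Let $m=\lceil1/(2\psi)\rceil$. As $\psi\le1$, we have $(2m-1)\psi\le2$. If $n<2m-1$, then $15e^{-n\psi}>1$ and there is nothing to prove. Otherwise take
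\[
 \rho_j=\begin{cases}(j+1)/m,&0\le j<m,\\ e^{\psi(j-m+1)},&m\le j\le n-m,\\ e^{\psi(n-2m+1)},&j>n-m.\end{cases}
\]
The first range contributes at most $1/m$ to \eqref{eq:parseval}. The second contributes at most zero, since $1-e^{-\psi}\le\psi$. The third contributes at most $-m\psi^2e^{2\psi(n-2m+1)}E_n$. Hence
\[
 \sqrt{E_n}\le\frac{e^{(2m-1)\psi}}{m\psi}e^{-n\psi}\le2e^2e^{-n\psi}<15e^{-n\psi}.\qedhere
\]
\end{proof}

Let $N(\tau)$ be the smallest $n$ such that $\|\err^n\|_E\le\tau\|\err^0\|_E$ for every $f\in L^2(\Omega)$, with $N(\tau)=\infty$ at a resonance. The lemmas lead to our main result.

\begin{theorem}\label{thm:main}
Let $\Omega$, $c$, $\kappa$ and $V$ be as at the start of Section~2, and suppose that $\omega>0$ is not a resonance. Let $b=\pi^2/6-1/4$, let $\delta,\eps$ be given by \eqref{eq:gaps} with $\alpha=b/\pi$, and let $M$ be given by \eqref{eq:M}. The following hold with an absolute constant $C$.
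\begin{enumerate}
\item[(i)] The iteration \eqref{eq:iter} is a strict contraction in the energy norm,
\[
 \|\cS\|\le1-\frac{b\delta^2}{1+C\delta}<1 .
\]
\item[(ii)] There is a number $\psi$ with $|\psi-\pi\eps|\le C\eps^{3/2}$ and $1/C\le\psi M\le C$ such that
\[
 1-n\psi\le\|\cS^n\|\le15e^{-n\psi},\qquad n\ge0.
\]
\item[(iii)] For every $f\in L^2(\Omega)$ the iterates converge to the Helmholtz solution in $H^1(\Omega)$, with
\[
 \|v^n-u\|_\omega\le Ce^{-n\psi/2}\|u\|_\omega .
\]
\item[(iv)] For $0<\tau\le1/2$,
\[
 M/C\le N(\tau)\le CM\log(1/\tau).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (ii) are the lemmas above with $F=\beta$, and (ii) gives the upper bound in (iv).

For (iii) it remains to estimate $\omega\|v^n-u\|$. The solution $w$ of the unforced wave equation with data $\err^n$ has $\|w_t\|\le\|\err^n\|_E$, so $\|w(t)-w(0)\|\le t\|\err^n\|_E$. The filter kernel has integral $-1/2$, and therefore
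\[
 \omega\|v^{n+1}-u\|\le\tfrac12\omega\|v^n-u\|+C\|\err^n\|_E\le\tfrac12\omega\|v^n-u\|+Ce^{-n\psi/2}\|u\|_\omega .
\]
Since $e^{\psi/2}\le e^{1/2}<2$, summing this recursion gives (iii).

For the lower bound in (iv) we must find a slowly converging error that comes from a source $f$. As $N(\tau)\ge1$, we may assume that $M$ exceeds any given absolute constant. By \eqref{eq:M} there is a $\lambda\in[\omega/2,3\omega/2]$ with $\lambda^2K(\lambda)>M/2$ and $|\lambda-\omega|\le\omega\sqrt{2/M}$. So there are $0\ne v\in V$ and $g\in H$ with $q_\lambda(v,\cdot)=(g,\cdot)$ and $\|g\|\le2\lambda^2\|v\|/M$. For $\bx=(v,i\lambda v)$ we have $(i\lambda-A)\bx=(0,g)$ and $\|\bx\|_E\ge\lambda\|v\|$. With $y=\lambda/\omega$ this gives $\|(iy-B)\bx\|_E\le3\|\bx\|_E/M$, and hence
\[
 \|e^{tB}\bx-e^{iyt}\bx\|_E\le\frac{3t}M\|\bx\|_E,\qquad \|\cS\bx-\beta(iy)\bx\|_E\le\frac CM\|\bx\|_E .
\]
Also $1-|\beta(iy)|\le C(y-1)^2\le2C/M$. Thus $\|(\zeta-\cS)\bx\|_E\le C\|\bx\|_E/M$ for some $|\zeta|=1$. By \eqref{eq:telescope}, $\|\cS^n\bx\|_E\ge\frac78\|\bx\|_E$ for $n\le M/(8C)$.

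Next, $\|\bx-(v,i\omega v)\|_E=|\lambda-\omega|\|v\|\le\frac1{16}\|\bx\|_E$ when $M$ is large. Since $H$ is dense in the antidual of $V$, the solutions $u$ with $f\in L^2(\Omega)$ are dense in $V$. We can therefore choose $f$ with $\|\bx-(u,i\omega u)\|_E\le\frac18\|\bx\|_E$. For this $f$ and $n\le M/(8C)$,
\[
 \|\err^n\|_E\ge\tfrac34\|\bx\|_E\ge\tfrac23\|\err^0\|_E>0 .
\]
Hence $N(\tau)>M/(8C)$, and the proof is complete.
\end{proof}

\begin{remark}
If $\kappa=0$, then $\cS$ is normal, and $\|\cS^n\|=(1-\psi)^n$ with $\psi=b\delta^2+O(\delta^3)$. This is the rate found in \cite{GAR}. Neither the coefficient $b$ in (i) nor the coefficient $\pi$ in (ii) can therefore be increased. Part (i) says that, for given $\delta$ and to leading order, no dissipative problem converges more slowly than an energy conserving one. The larger constant $6.33$ in \cite{AGR} belongs to the simplified iteration without velocity, which does not apply to impedance problems.
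\end{remark}

The dependence on frequency can now be read off from \eqref{eq:M}.

\begin{corollary}\label{cor:freq}
Consider \eqref{eq:helm}, \eqref{eq:bc} with $\Omega$, $\Gamma_D$, $c$ and $\kappa$ fixed.
\begin{enumerate}
\item[(a)] Suppose that $\omega\ge4$ and
\begin{equation}\label{eq:nontrap}
 K(\lambda)\le C_0/\lambda\qquad\text{for }|\lambda-\omega|\le\sqrt\omega .
\end{equation}
Then $N(\tau)\le C(1+C_0)\,\omega\log(1/\tau)$ for $0<\tau\le1/2$.
\item[(b)] For $r\ge0$, we have $N(1/2)=O(\omega^r)$ as $\omega\to\infty$ if and only if $K(\omega)=O(\omega^{r-2})$. Here the implied constants may depend on the problem.
\item[(c)] If $c$ is smooth on some ball in $\Omega$, then $\liminf_{\omega\to\infty}N(1/2)/\omega>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), the minimum in \eqref{eq:M} is at most $3C_0\omega/2$ when $|\lambda-\omega|\le\sqrt\omega$, and at most $\omega$ otherwise. Part (b) follows from $\omega^2K(\omega)\le M\le1+\sup_{|\lambda-\omega|\le\omega/2}\lambda^2K(\lambda)$. For (c), the method of characteristics gives a smooth real solution of $c|\nabla\Phi|=1$ on a smaller ball. Let $\chi\ne0$ be smooth with compact support there. Then $u=\chi e^{i\omega\Phi}$ solves the Helmholtz problem with a source for which $\|f\|/\omega$ stays bounded. So $\omega K(\omega)$ is bounded below, and $M\ge\omega^2K(\omega)$.
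\end{proof}

The linear system $(I-\cS)\bx=\Pi0$ can also be solved by a Krylov method. By Theorem~\ref{thm:main}(i) it is coercive on $X$, since $\Re((I-\cS)\bx,\bx)_E\ge(1-\|\cS\|)\|\bx\|_E^2$. The count $O(1/\delta)$, obtained in \cite{AGR} for conjugate gradients in the energy conserving case, extends as follows.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main} there is an integer $m\le4/(\pi\delta)+C$ such that, for every $\ell\ge1$, unrestarted GMRES in the energy inner product reduces the residual by a factor $2^{-\ell}$ within $\ell m$ steps. Moreover $1/\delta\le2\omega^2K(\omega)+3$.
\end{corollary}

\begin{proof}
We compare with the Ces\`aro means. Let $m=\lceil4\|(I-\cS)^{-1}\|\rceil$ and $P_m(\zeta)=m^{-1}\sum_{j<m}\zeta^j$. Then $P_m(1)=1$, and $P_m(\cS)=m^{-1}(I-\cS)^{-1}(I-\cS^m)$ has norm at most $1/2$. GMRES does at least as well as the residual polynomial $P_m^\ell$. The bounds on $m$ and $1/\delta$ follow from Lemmas~\ref{lem:circle} and~\ref{lem:compare}.
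\end{proof}

\subsection{Analysis of the Discrete Iteration}
Let $V_h\subset V$ be a nonzero finite dimensional space spanned by real functions. We denote by $u_h$, $A_h$, $K_h$ and $M_h$ the objects defined above with $V_h$ in place of $V$, and by $f_h$ the $L^2$ projection of $f$ onto $V_h$. With exact time integration Theorem~\ref{thm:main} applies as it stands.

To discretize in time we take $J\ge5$ steps of the trapezoidal rule. Following \cite{ElWH,ABHS}, we adjust the scheme so that it adds no error to the fixed point, and adjust the constant $1/4$ in the filter. Let
\[
 \mu=\tan(\pi/J),\qquad \Delta t=2\mu/\omega,\qquad a_J=(1-\mu^2)/4,\qquad \xi=e^{2\pi i/J}.
\]
Starting from $\bw^0=\bx$, compute
\begin{gather}
 \bw^{j+1}-\bw^j=\frac{\Delta t}2\left(A_h(\bw^{j+1}+\bw^j)-(\xi^{j+1}+\xi^j)(0,f_h)\right),\label{eq:trap}\\
 \Pi_h\bx=\frac2J\sideset{}{'}\sum_{j=0}^J\left(\cos\frac{2\pi j}J-a_J\right)\bw^j,\notag
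\end{gather}
where the prime halves the first and last terms. Let $\cS_h$ be the linear part of $\Pi_h$.

To describe the resolution we use the quantity
\[
 \Theta_h(\lambda)=\sup_{\|f\|=1}\ \min_{\phi\in V_h}\|u-\phi\|_\lambda,
\]
where $u\in V$ solves \eqref{eq:weak}. We also fix $C_1$ such that $|q_\lambda(v,\phi)|\le C_1\|v\|_\lambda\|\phi\|_\lambda$ for all $\lambda\ge1$. Such a constant exists by the multiplicative trace inequality.

\begin{theorem}\label{thm:discrete}
Let $J\ge5$ and $K_h(\omega)<\infty$. Then $(u_h,i\omega u_h)$ is a fixed point of $\Pi_h$, and
\begin{equation}\label{eq:disc}
 1-\frac{C_Jn}{M_h}\le\|\cS_h^n\|\le15\exp\left(-\frac n{C_JM_h}\right),\qquad n\ge0,
\end{equation}
where $C_J$ depends only on $J$. If $\omega\ge4$, the continuous problem satisfies \eqref{eq:nontrap}, and
\begin{equation}\label{eq:resolve}
 2C_1\lambda\,\Theta_h(\lambda)\le1\qquad\text{for }|\lambda-\omega|\le\sqrt\omega,
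\end{equation}
then $K_h(\omega)<\infty$ holds automatically and $M_h\le2(1+C_0)\omega$.
\end{theorem}

\begin{proof}
Let $\bx=(u_h,i\omega u_h)$, so that $A_h\bx-(0,f_h)=i\omega\bx$. Since $\xi-1=i\mu(\xi+1)$, the solution of \eqref{eq:trap} is $\bw^j=\xi^j\bx$. Discrete orthogonality gives $\Pi_h\bx=\bx$. Setting $f_h=0$ shows that $\cS_h=\beta_J(A_h/\omega)$, where
\[
 \beta_J(z)=\frac2J\sideset{}{'}\sum_{j=0}^J\left(\cos\frac{2\pi j}J-a_J\right)\left(\frac{1+\mu z}{1-\mu z}\right)^j .
\]
In Appendix~\ref{app:discrete} we prove the following.

\begin{lemma}\label{lem:discrete}
The function $\beta_J$ is admissible for every $J\ge5$.
\end{lemma}

Lemmas~\ref{lem:compare}--\ref{lem:powers}, with $F=\beta_J$ and the space $V_h$, now give \eqref{eq:disc}.

For the last statement we use the duality argument of Schatz \cite{Schatz}, in the form found in \cite{MS}. Fix $\lambda$ with $|\lambda-\omega|\le\sqrt\omega$. Let $e$ be the difference between the solution of \eqref{eq:weak} and any Galerkin solution, so that $q_\lambda(e,\cdot)$ vanishes on $V_h$. The solution $\phi$ of $q_\lambda(\cdot,\phi)=(\cdot,e)$ is the conjugate of the solution of \eqref{eq:weak} with source $-\bar e$. Subtracting its best approximation in $\|e\|^2=q_\lambda(e,\phi)$ gives $\|e\|\le C_1\Theta_h\|e\|_\lambda$. By Galerkin orthogonality and \eqref{eq:resolve},
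\[
 \|e\|_\lambda^2=\Re q_\lambda(e,e)+2\lambda^2\|e\|^2\le C_1\Theta_h\|f\|\|e\|_\lambda+\tfrac12\|e\|_\lambda^2 .
\]
Thus $\|e\|\le2C_1^2\Theta_h^2\|f\|\le\|f\|/(2\lambda^2)$. The case $f=0$ shows that the Galerkin solution is unique, so it exists, and $\lambda^2K_h(\lambda)\le C_0\lambda+1/2$. Splitting the supremum in \eqref{eq:M} at $|\lambda-\omega|=\sqrt\omega$ gives $M_h\le1+\max(\omega,\frac32C_0\omega+\frac12)\le2(1+C_0)\omega$.
\end{proof}

\begin{remark}
Discretizations of a wave equation with boundary damping need not lose energy at a rate that is uniform in the mesh size, because of poorly resolved modes \cite{TZ}. Theorem~\ref{thm:discrete} is unaffected, since it asks for resolution only within $\sqrt\omega$ of $\omega$. Conditions of the type \eqref{eq:resolve} are the usual hypothesis for quasi-optimality. For constant coefficients and an analytic impedance boundary, Melenk and Sauter \cite{MS} verify them for $hp$ finite elements whose degree grows like $\log\omega$, with a bounded number of unknowns per wavelength.
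\end{remark}

\section{Examples}
In this section we combine Theorem~\ref{thm:main} with bounds on $K$.

\subsection{Problems without Trapping}
Let $d=2$ or $3$, $c=\kappa=1$ and $\Gamma_D=\emptyset$. The bound $K(\lambda)\le C_0/\lambda$ for $\lambda\ge1$ holds if $\Omega$ is $C^\infty$, by Baskin, Spence and Wunsch \cite[Theorem~1.8]{BSW}. It also holds if $\Omega$ is Lipschitz and star-shaped with respect to a ball. This goes back to Melenk and to Cummings and Feng, see \cite[Section~1.2]{BSW}. In both cases Corollary~\ref{cor:freq} shows that, for fixed $\tau\le1/2$, the count $N(\tau)$ is of exact order $\omega$.

More generally, suppose that the wave energy decays uniformly, $\|e^{tA}\|\le C_2e^{-t/t_0}$. For smooth problems this is the subject of the geometric control theory of Bardos, Lebeau and Rauch \cite{BLR}. The Laplace transform gives $\|(i\lambda-A)^{-1}\|\le C_2t_0$, so \eqref{eq:nontrap} holds with $C_0=C_2t_0$ by \eqref{eq:compare}. For $\omega\ge4$ we obtain $N(\tau)\le C(1+C_2t_0)\,\omega\log(1/\tau)$.

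\subsection{A Square with Open and Closed Sides}
Let $\Omega=(-1,1)^2$ and $c=1$, and give each side either the Dirichlet condition or the impedance condition with $\kappa=1$. Up to symmetry there are six cases, which are the ones computed in \cite{AGR}.

Suppose first that no two opposite sides are Dirichlet. Odd reflection across the Dirichlet sides gives a pure impedance problem on a rectangle. Hence $K(\lambda)\le C_0/\lambda$ for $\lambda\ge1$, and $N(1/2)$ is of exact order $\omega$.

Suppose instead that both sides $x_2=\pm1$ are Dirichlet. Take $0\ne\chi\in C_c^\infty(-1,1)$ and $v=\chi(x_1)\sin(j\pi x_2)$ with $j\ge1$. This function satisfies the boundary conditions, and $\Delta v+(j\pi)^2v=\chi''(x_1)\sin(j\pi x_2)$. So $K(j\pi)\ge\|\chi\|/\|\chi''\|$. Every $\omega\ge\pi$ is within $\pi/2$ of some $j\pi$, and \eqref{eq:M} gives
\[
 M\ge\omega^2\min\left(\frac{\|\chi\|}{4\|\chi''\|},\frac4{\pi^2}\right).
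\]
In these three cases $N(1/2)$ is at least a constant times $\omega^2$ at every such frequency, even when the ends are open. The experiments in \cite{AGR} use GMRES and a longer filter, so their exponents are not directly comparable, but they divide the six cases into the same two groups.

\section{Summary and Future Work}
On bounded Lipschitz domains with Dirichlet, Neumann and dissipative impedance conditions, the WaveHoltz iteration converges whenever the Helmholtz problem is uniquely solvable. The worst-case number of iterations needed to halve the energy norm of the error is comparable to $M$. It is $O(\omega)$ at high frequency exactly when the nontrapping bound $K(\omega)=O(1/\omega)$ holds.

Some questions remain. The factor $\log(1/\tau)$ appears only in our upper bound, and a particular source may converge faster than the worst one. For GMRES we have only an upper bound. Finally, our discrete results are for conforming Galerkin methods. To treat the finite difference and discontinuous Galerkin schemes of \cite{RRA} in the same way, one needs a nonincreasing discrete energy and a discrete version of \eqref{eq:nontrap}.

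\appendix

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}
By \eqref{eq:beta}, $\beta$ is entire, real on the real axis, and tends to zero at infinity in $\mathbb C_-$. Euler's product for the sine gives
\[
 \beta(iy)=e^{i\pi y}\frac{(1+3y^2)\sin\pi y}{2\pi y(y^2-1)}=-e^{i\pi y}\,\frac{1+3y^2}2\prod_{j\ge2}\left(1-\frac{y^2}{j^2}\right).
\]
Thus $\log|\beta(iy)|$ is a strictly concave function of $s=y^2\in[0,4)$. At $s=1$ it vanishes, and so does its derivative $\frac34-\sum_{j\ge2}(j^2-1)^{-1}$. Hence $|\beta(iy)|<1$ for $|y|<2$, $y\ne\pm1$. For $|y|\ge2$ the first formula gives $|\beta(iy)|\le13/(12\pi)<1$. By the maximum principle, $|\beta|<1$ on $\mathbb C_-\setminus\{\pm i\}$. Finally,
\[
 \beta(i+i\eta)=e^{i\pi\eta}\,\frac{\sin\pi\eta}{\pi\eta}\left(1+\frac{\eta^2}{2(1+\eta)(2+\eta)}\right),
\]
which gives $p=\pi$ and $b=\pi^2/6-1/4$. \qed

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}
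If $q_\lambda(v,\cdot)=(g,\cdot)$ with $g\in H$, then $(i\lambda-A)(v,i\lambda v)=(0,g)$ and $\|(v,i\lambda v)\|_E\ge\lambda\|v\|$. This proves the first inequality in \eqref{eq:compare}, also at a resonance.

For the second, let $K=K(\lambda)<\infty$, $\bx=(v,v')$ and $(i\lambda-A)\bx=(g_0,g_1)$, with $\|(g_0,g_1)\|_E\le1$. Then $i\lambda v=v'+g_0$ and
\begin{equation}\label{eq:second}
 a(v,\phi)+k(v',\phi)+i\lambda(v',\phi)=(g_1,\phi),\qquad\phi\in V.
\end{equation}
Multiplying by $i\lambda$ gives $q_\lambda(v',\phi)=i\lambda(g_1,\phi)-a(g_0,\phi)$, so $|q_\lambda(v',\phi)|\le\|\phi\|_\lambda$. Choose $\phi$ with $q_\lambda(\cdot,\phi)=(\cdot,v')$. Its conjugate solves \eqref{eq:weak} with source $-\overline{v'}$. Hence $\|\phi\|\le K\|v'\|$, and
\[
 \|\phi\|_\lambda^2=\Re q_\lambda(\phi,\phi)+2\lambda^2\|\phi\|^2\le(K+2\lambda^2K^2)\|v'\|^2 .
\]
Since $\|v'\|^2=q_\lambda(v',\phi)\le\|\phi\|_\lambda$, we get $\|v'\|\le(K+2\lambda^2K^2)^{1/2}\le\sqrt2\lambda K+1/\lambda$.

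Now take $\phi=v'=i\lambda v-g_0$ in \eqref{eq:second}. The imaginary part reads
\[
 \lambda\left(a(v,v)-\|v'\|^2\right)=-\Im\left(a(v,g_0)+(g_1,v')\right)\le\|\bx\|_E .
\]
So $\|\bx\|_E^2\le2\|v'\|^2+\|\bx\|_E/\lambda$, and $\|\bx\|_E\le\sqrt2\|v'\|+1/\lambda\le2\lambda K+3/\lambda$. This proves \eqref{eq:compare}.

Finally let $\lambda=\omega(1+\eta)$ with $|\eta|\le1/2$. By \eqref{eq:sigma}, $1/\sigma(\gamma(\eta))$ lies between one half of
\[
 \min\left(\omega\|(i\lambda-A)^{-1}\|,\ \frac{\omega^2}{\alpha(\lambda-\omega)^2}\right)
\]
and this number itself. By \eqref{eq:compare}, $1+\omega\|(i\lambda-A)^{-1}\|$ and $1+\lambda^2K(\lambda)$ agree up to absolute factors. Taking the supremum over $\eta$ gives $1/C\le\eps M\le C$. \qed

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}
Since $B$ is dissipative, the Hermitian form $[\bx,\by]=-(B\bx,\by)_E-(\bx,B\by)_E$ is nonnegative on $\operatorname{dom}B$. Let $\bg_\pm$ be unit vectors, $\bx_\pm=(z_\pm-B)^{-1}\bg_\pm$ and $r_\pm=\|(z_\pm-B)^{-1}\|$. From $-B\bx_\pm=\bg_\pm-z_\pm\bx_\pm$ we get $[\bx_\pm,\bx_\pm]\le2r_\pm$ and
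\[
 (z_++\bar z_-)(\bx_+,\bx_-)_E=(\bg_+,\bx_-)_E+(\bx_+,\bg_-)_E-[\bx_+,\bx_-].
\]
Here $|z_++\bar z_-|\ge1$. The Cauchy--Schwarz inequality for $[\cdot,\cdot]$ gives
\[
 |(\bx_+,\bx_-)_E|\le r_-+r_++2\sqrt{r_+r_-}\le2(r_++r_-).
\]
With $m=\max(\|R_+\|,\|R_-\|)$, which we may assume positive, this implies $\|R_-^*R_+\|\le4\nu m$. The adjoint $B^*$ also generates a contraction semigroup, so the same argument gives $\|R_-R_+^*\|\le4\nu m$.

Define $Y:X\to X\times X$ by $Y\bx=(R_+\bx,R_-\bx)$. The diagonal blocks of $YY^*$ have norm at most $m^2$, and the off-diagonal blocks at most $4\nu m$. Hence $m^2\le\|Y\|^2\le m^2+4\nu m$. For unit $\bx$, the numbers $\|(R_++R_-)\bx\|_E^2$ and $\|Y\bx\|^2$ differ by at most $2\|R_-^*R_+\|\le8\nu m$. So $\bigl|\|R_++R_-\|^2-m^2\bigr|\le12\nu m$, and division by $\|R_++R_-\|+m$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:discrete}}\label{app:discrete}
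The function $\beta_J$ is rational with real coefficients, and its only pole is $1/\mu>0$. So it lies in $\cF$. Put $\varphi=\arctan(\mu y)$ and $\varphi_1=\pi/J$. By symmetry we may take $0\le\varphi\le\pi/2$, where $\varphi_1$ corresponds to $y=1$ and $\pi/2$ to $y=\infty$. We have $(1+i\mu y)/(1-i\mu y)=e^{2i\varphi}$, and the primed sum of $e^{2ij\varphi}$ equals $e^{iJ\varphi}\sin(J\varphi)\cot\varphi$. Therefore
\begin{equation}\label{eq:betaJ}
 \beta_J(iy)=\frac{e^{iJ\varphi}\sin J\varphi}J\Bigl(\cot(\varphi-\varphi_1)+\cot(\varphi+\varphi_1)-2a_J\cot\varphi\Bigr).
\end{equation}
By the choice of $a_J$, the last two terms cancel at $\varphi=\varphi_1$. Hence
\[
 \beta_J(iy)=e^{iJ(\varphi-\varphi_1)}\left(1+O((\varphi-\varphi_1)^2)\right).
\]
This shows that $\beta_J(i)=1$, that $\beta_J'(i)=J\mu/(1+\mu^2)>0$, and that $|\beta_J(iy)|$ is stationary at $y=1$.

Let $s=\sin^2\varphi$ and $s_j=\sin^2(j\pi/J)$. The bracket in \eqref{eq:betaJ} equals $2\cot\varphi\,(s/(s-s_1)-a_J)$, and $\sin^2J\varphi=4^{J-1}\prod_{j=0}^{J-1}|s-s_j|$. Since $s_0=0$ and $s_{J-1}=s_1$,
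\[
 |\beta_J(iy)|^2=\frac{4^J}{J^2}(1-s)\bigl((1-a_J)s+a_Js_1\bigr)^2\prod_{j=2}^{J-2}|s-s_j| .
\]
For $J\ge5$ we have $0<a_J<1/4$ and $s_1<s_2<1$, and no factor vanishes on $[0,s_2)$. There the logarithm of this expression has a strictly negative second derivative in $s$. The stationary point $s_1$ is thus its only maximum point on $[0,s_2)$, and it is nondegenerate. This gives \eqref{eq:adm} with some $b>0$.

For $s\ge s_2$ the bracket in \eqref{eq:betaJ} lies between $0$ and $2s\cot\varphi/(s-s_1)$. This bound decreases with $\varphi$, and at $\varphi=2\varphi_1$ it equals $\cot\varphi_1+\cot3\varphi_1\le4J/(3\pi)$. So $|\beta_J(iy)|\le4/(3\pi)<1$ in this range. The maximum principle now gives $|\beta_J|<1$ on $\mathbb C_-\setminus\{\pm i\}$. \qed

\end{document}
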